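# On how to learn a nonlinear core feature despite a linear shortcut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector-scaling (VS) loss is known to protect minority groups in overparameterized linear models, but it was designed for networks that must also learn their features. We study gradient descent on a two-layer ReLU network, for a Gaussian mixture with an XOR core feature and a linear spurious feature. Every linear classifier fails on this mixture. We prove that, with the VS-loss, the network interpolates the data and has exponentially small worst-group error at every iteration after a constant number of steps, even under polynomial imbalance. When the imbalance is subpolynomial, the required signal is within an arbitrarily small power of the sample size of the information-theoretic threshold. We also identify separate roles for the hyperparameters. The initial balance of the gradients decides whether the core feature is learned, and the multiplicative adjustments decide whether it continues to be used. Unlike in linear models, the additive adjustments are never forgotten: changing them alone can move the worst-group error from nearly zero to nearly one for all time.

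## I. Introduction

Spurious features are most harmful when they are simpler than the features that determine the label. An overparameterized network can then fit the majority with the shortcut and memorize the minority [1], [2]. Reweighting has little lasting effect, since both groups are eventually fitted [3]. The VS-loss of Kini et al. [4] addresses this by combining the additive logit adjustments of [5], [6] with multiplicative ones.

Behnia, Wang and Thrampoulidis [7] proved that the VS-loss has small worst-group error for a linear classifier on a Gaussian mixture. They imposed one condition on the multiplicative parameters and a second on the additive ones. They left open whether the second is an artifact of the proof, what happens early in training, and what happens in nonlinear models.

These questions are connected. A linear classifier converges to a cost-sensitive SVM that does not depend on the additive parameters [4]. A network, however, may choose its features early. *Can the VS-loss make a network learn a nonlinear core feature when a linear shortcut is available, and keep using it however long training continues?*

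**Contributions.** We answer affirmatively for an XOR mixture with a spurious attribute. Let $n_-$ be the size of a minority group, $R_c$ the energy of the core feature and $d$ the dimension.

- Theorem 1 bounds the worst-group error by $\exp(-c\,n_-R_c^2/d)$, simultaneously for all iterations after a constant one. The ratio $n_-R_c^2/d$ may be an arbitrarily small power of $n_-$. No method succeeds if $nR_c^2/d\to0$ (Proposition 1).
- Theorem 2 shows that an imbalance in the loss drives the minority error to one. Together, the two theorems show that the additive parameters affect the error even as $t\to\infty$.

To our knowledge, the signal condition and the unbounded time horizon are new for fully connected networks on the XOR mixture even without a spurious feature.

**Related work.** Lai and Muthukumar [8] sharpened the linear bound of [7] and obtained an exponent of the same form as ours. Lu et al. [9] extended the implicit bias of multiplicative adjustments to homogeneous networks. Shortcuts that compete with parity features are studied in [2], and LaBonte and Muthukumar [10] prove that SGD prioritizes a linear shortcut over XOR. Benefits of early balancing appear in [11], [12], in different models.

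For XOR without shortcuts, Frei et al. [13] and Xu et al. [14] analyze fully connected networks at much higher signal strength. Glasgow [15] obtains near-optimal sample complexity on the Boolean cube using fresh minibatches. Meng et al. [16] treat a convolutional model in which the signal occupies a noise-free patch. Section IV discusses the closest works.

## II. Setup and background

### A. A Gaussian mixture model

An example has a label $y$, an attribute $a$ and a hidden sign $s$, all in $\{\pm1\}$. Its features are
$$x=s\,\mu_y+a\,\mu_{\rm s}+q,\qquad s\sim\mathrm{Unif}\{\pm1\},\quad q\sim\mathcal N(0,I_d). \tag{1}$$
The vectors $\mu_+,\mu_-,\mu_{\rm s}$ are orthogonal, with $\|\mu_\pm\|^2=R_c$ and $\|\mu_{\rm s}\|^2=R_s$.

There are four groups $(y,a)$. The training set has $n_b$ independent examples from each group with $ya=b$. Thus $n=2n_++2n_-$, and the imbalance ratio is $\tau=n_+/n_-\ge1$. The worst-group error is
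$$\mathcal R_{\rm wst}(f)=\max_{y,a}\ \mathbb P\{yf(x)\le0\mid y,a\}.$$
Every affine classifier has $\mathcal R_{\rm wst}\ge1/2$, because the groups $(+,a)$ and $(-,a)$ are symmetric about the same point.

### B. The network and the loss

Let $\phi(z)=\max(z,0)$, with $\phi'(0)=0$, and let
$$f(x)=\frac1m\sum_{r=1}^m\big[\phi(\langle w_{+,r},x\rangle)-\phi(\langle w_{-,r},x\rangle)\big].$$
The $2m$ weight vectors start independently and uniformly on the sphere of radius $r_0>0$. We run gradient descent (GD) with constant step size $\eta$ on the exponential VS-loss of [7],
$$\sum_{i=1}^n\omega_{b_i}\exp\big(-\Delta_{b_i}y_if(x_i)+\iota_{b_i}\big),\qquad b_i=y_ia_i,$$
where $\omega_b,\Delta_b>0$. We write $f^t$ for the network after $t$ steps.

The hyperparameters enter our results through
$$h_b=\frac{\eta d}{m}\,\omega_be^{\iota_b}\Delta_b,\qquad \lambda_b=h_b\Delta_b,\qquad u_b(t)=\frac{\log(1+\lambda_bt)}{\Delta_b}.$$
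The function $u_b$ gives the scale of the training margins in group $b$. Put $M_b(t)=n_bu_b(t)$ and define the *effective imbalance* $\rho(t)=M_+(t)/M_-(t)$. Its limits at $0$ and $\infty$ are
$$\rho_0=\frac{n_+\omega_+e^{\iota_+}\Delta_+}{n_-\omega_-e^{\iota_-}\Delta_-},\qquad \rho_\infty=\frac{n_+/\Delta_+}{n_-/\Delta_-}.$$
The ratio $M_+'/M_-'=\rho_0(1+\lambda_-t)/(1+\lambda_+t)$ moves monotonically from $\rho_0$ to $\rho_\infty$. So does $\rho(t)$, which is a weighted running average of that ratio.

## III. Results

### A. Worst-group error of the VS-loss

All limits are as $n\to\infty$.

**Assumption 1 (Problem regime).** For constants $C_0\ge 3$ and $\beta\in(0,1)$, with $1/\beta$ not an integer:

- (A) $n_-\ge n^{1/C_0}$;
- (B) $n_-R_c^2/d=n_-^{\beta+o(1)}$ and $R_s\le R_c$;
- (C) $d\ge n^4$.

**Assumption 2 (Training).** The width satisfies $m/\log n\to\infty$. The step size satisfies $n^{-C_0}\le\lambda_\pm\le n^{-3}$. The initialization satisfies $r_0\le\min(h_+,h_-)/(n^3d)$. Finally, $\rho_0,\rho_\infty\in[1/2,\,2\tau^2]$.

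Condition (B) implies $R_c=o(\sqrt d)$, so the inner product of two examples is dominated by noise. There is no upper bound on the width.

**Theorem 1 (VS-loss).** *Under Assumptions 1 and 2, with probability $1-o(1)$ every iterate $f^t$, $t\ge1$, has zero training error.*

*Suppose also that $\rho_0=1$. For each $\varepsilon>0$ there are $c,t_0>0$, depending only on $\beta$ and $\varepsilon$, such that with probability at least $1-\varepsilon-o(1)$,*
$$\mathcal R_{\rm wst}(f^t)\le\exp\big(-c\,n_-R_c^2/d\big) \tag{2}$$
*simultaneously for all $t\ge t_0$ with $|\rho(t)-1|\le c$. In particular, (2) holds for all $t\ge t_0$ under the tuning*
$$\Delta_b\propto n_b,\qquad \omega_be^{\iota_b}\propto\Delta_b^{-2}. \tag{3}$$

The tuning (3) is the center of the range in [7], and it makes $\rho$ identically one. Since $\beta$ can be arbitrarily small, the next result shows that the signal condition is nearly optimal when $\tau=n^{o(1)}$.

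**Proposition 1.** *Suppose $d\to\infty$ and $nR_c^2/d\to0$. Every learning algorithm has expected worst-group error at least $1/2-o(1)$ for some choice of the means in (1).*

### B. Proof sketch

The *gate* of a neuron at an example is open if the preactivation is positive. In high dimension, an open gate at an example of the neuron's own class stays open. An open gate at an example of the other class is closed by a single step. Features are therefore learned through the gates that have not yet opened.

*Amplification.* The initial gates give each neuron a small random bias towards $\mu_y$ or $-\mu_y$. This tilts the set of gates that open next, which multiplies the bias by about $G=R_c\sqrt{n_-/d}$. A bias along $\mu_{\rm s}$ opens gates in both classes, and their leading contributions cancel. After $\lceil1/\beta\rceil$ steps, a typical neuron is open on one whole cluster of its class and closed on a constant fraction of the opposite cluster (Lemma 5).

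*Persistence.* Later, examples with fewer open gates receive larger gradients, which works against this specialization. We determine the joint law of the gates across neurons and show that a constant bias remains (Lemmas 6 and 7).

It remains to rule out that noise opens the closed gates over an infinite horizon. A union bound over time cannot do this. We use a maximal inequality for paths of bounded variation, which shows that noise can ever affect only a vanishing fraction of them (Lemmas 2 and 4).

### C. The role of the hyperparameters

**Theorem 2 (Imbalanced losses).** *Let Assumptions 1 and 2 hold with $R_s=R_c$, and fix any $c'>0$. There is an absolute constant $C$ such that, with probability $1-o(1)$, we have $\mathcal R_{\rm wst}(f^t)\ge1-o(1)$ uniformly over all $t\ge1$ satisfying either of the following:*

- *(a) $t\ge C$ and $\rho(t)\ge C$;*
- *(b) $\rho_0\ge1+c'$ and $\rho(t)\ge1+c'$.*

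For $\tau\to\infty$ and $R_s=R_c$, the two theorems give the following picture. Here $K$ is any constant.

| Loss | $\Delta_b$ | $\omega_be^{\iota_b}$ | $(\rho_0,\rho_\infty)$ | Outcome |
|---|---|---|---|---|
| Unadjusted | $1$ | $1$ | $(\tau,\tau)$ | fails for all $t\ge1$ |
| Weighted or additive | $1$ | $1/n_b$ | $(1,\tau)$ | succeeds for $t_0\le t\le c/\lambda_-$, fails for all large $t$ |
| Multiplicative only | $n_b$ | $1$ | $(\tau^2,1)$ | fails for $1\le t\le\tau^K/\lambda_-$ |
| VS | $n_b$ | $1/n_b^2$ | $(1,1)$ | succeeds for all $t\ge t_0$ |

**The additive parameters are never forgotten.** Fix multiplicative parameters with $\rho_\infty=1+c$, where $c\le1$ is as in Theorem 1. If $\iota_\pm$ are chosen so that $\rho_0=1$, then (2) holds for all $t\ge t_0$. If they are chosen so that $\rho_0=1+c$, then the error is $1-o(1)$ for all $t\ge1$.

These two losses have the same cost-sensitive max-margin problem. That problem therefore cannot determine the worst-group error of the trained network. For networks, a condition on the additive parameters is a real requirement.

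## IV. Further comparisons to related works

**Ref. [7].** Our control of the gradients in Lemma 3(a) is a ReLU counterpart of the gradient-ratio bound of [7], which originates in Chatterji and Long [17]. For a linear core feature, such a bound essentially completes the proof. For XOR, equal coefficients cancel the signal, so we must determine how the coefficients differ. The network is also less tolerant of mistuning. The factor-of-two freedom in $\Delta_\pm$ allowed in [7] includes tunings that fail by Theorem 2(b). On the other hand, [7] is non-asymptotic and needs $d\gtrsim n^2\log n$ in place of our $d\ge n^4$.

**Ref. [14].** Xu et al. study the same architecture on the XOR mixture without a spurious feature. They require $R_c\gtrsim n^{0.51}\sqrt d$ and $d\gtrsim n^2R_c$, and follow GD for $\sqrt n$ steps. The idea that the initial activations assign neurons to clusters comes from their work and from [13]. In our regime the initial bias is far below the noise and has to be amplified over several steps. For balanced groups this lowers the required signal to $R_c=n^{\beta/2}\sqrt{d/n}$. They allow label noise and use the logistic loss, which we do not.

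## V. Conclusion

With the VS-loss, a ReLU network learns an XOR feature in the presence of an equally strong linear shortcut and retains it for all time. Both the initial and the terminal balance of the loss affect the outcome.

Our analysis fixes the output layer, uses the exponential loss and excludes the exponents with integer $1/\beta$. It does not cover $\beta>1$, and it does not settle whether purely multiplicative tuning with $\rho_\infty=1$ eventually recovers. Under polynomial imbalance, a factor of $\tau$ also remains between Theorem 1 and Proposition 1.

## References

[1] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang, "An investigation of why overparameterization exacerbates spurious correlations," ICML, 2020.

[2] G. Qiu, D. Kuang, S. Goel, "Complexity matters: Feature learning in the presence of spurious correlations," ICML, 2024.

[3] J. Byrd, Z. Lipton, "What is the effect of importance weighting in deep learning?" ICML, 2019.

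[4] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis, "Label-imbalanced and group-sensitive classification under overparameterization," NeurIPS, 2021.

[5] K. Cao et al., "Learning imbalanced datasets with label-distribution-aware margin loss," NeurIPS, 2019.

[6] A. K. Menon et al., "Long-tail learning via logit adjustment," ICLR, 2021.

[7] T. Behnia, K. Wang, C. Thrampoulidis, "On how to avoid exacerbating spurious correlations when models are overparameterized," arXiv:2206.12739.

[8] K.-W. Lai, V. Muthukumar, "Sharp analysis of out-of-distribution error for 'importance-weighted' estimators in the overparameterized regime," arXiv:2405.06546.

[9] Y. Lu, W. Ji, Z. Izzo, L. Ying, "Importance tempering: Group robustness for overparameterized models," 2022.

[10] T. LaBonte, V. Muthukumar, "SGD provably prioritizes a shortcut spurious feature in the XOR model," arXiv:2606.30444.

[11] Y. Deng, Y. Yang, B. Mirzasoleiman, Q. Gu, "Robust learning with progressive data expansion against spurious correlation," NeurIPS, 2023.

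[12] Y. Zhao, C. Thrampoulidis, "Why loss re-weighting works if you stop early: Training dynamics of unconstrained features," arXiv:2601.12011.

[13] S. Frei, N. Chatterji, P. Bartlett, "Random feature amplification: Feature learning and generalization in neural networks," JMLR, 2023.

[14] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu, "Benign overfitting and grokking in ReLU networks for XOR cluster data," ICLR, 2024.

[15] M. Glasgow, "SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity," ICLR, 2024.

[16] X. Meng, D. Zou, Y. Cao, "Benign overfitting in two-layer ReLU convolutional neural networks for XOR data," ICML, 2024.

[17] N. Chatterji, P. Long, "Finite-sample analysis of interpolating linear classifiers in the overparameterized regime," JMLR, 2021.

[18] S. Bubeck, J. Ding, R. Eldan, M. Rácz, "Testing for high-dimensional geometry in random graphs," Random Structures & Algorithms, 2016.

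[19] S. Kwapień, A. Pełczyński, "The main triangle projection in matrix spaces and its applications," Studia Mathematica, 1970.

## Appendix: Proofs

Write
$$k=n_-,\quad G=R_c\sqrt{k/d}=k^{\beta/2+o(1)},\quad T=\lceil1/\beta\rceil\ge2,\quad \delta=\frac{\log n}{k},\quad M=M_++M_-.$$
A subscript $i$ on $h,\lambda,\Delta,u$ stands for $b_i$. Let $p_i=1/n_{b_i}$. The *mass* of a set of examples is the sum of its $p_i$, so each group has mass one. A *cell* consists of the examples with given $(y,a,s)$.

Let $\nu_i=s_i\mu_{y_i}+a_i\mu_{\rm s}$, and set
$$J_{ij}=\big(\langle x_i,x_j\rangle-\langle\nu_i,\nu_j\rangle\big)/\sqrt d\quad(i\ne j),\qquad J_{ii}=0.$$

The two classes are symmetric, so we state the lemmas for positive neurons $w=w_{+,r}$ and usually omit $r$. Let $\chi_i^t=\mathbf 1\{\langle w^t,x_i\rangle>0\}$ be the gate, and let $\gamma_i^t=h_ie^{-\Delta_iy_if^t(x_i)}$. Then GD gives
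$$w^t=w^0+\frac1d\sum_iy_ic_i^tx_i,\qquad c_i^t=\sum_{l<t}\chi_i^l\gamma_i^l.$$
The *signal part* of the neuron is
$$v^t=\sum_iy_ic_i^t\nu_i=A^t\mu_++\tilde A^t\mu_-+B^t\mu_{\rm s},$$
where $A^t=\sum_{y_i=1}s_ic_i^t$, $\tilde A^t=-\sum_{y_i=-1}s_ic_i^t$ and $B^t=\sum_ib_ic_i^t$.

Let $N_i^t$ and $\bar c_i^t$ be the averages of $\chi_i^t$ and $c_i^t$ over the $m$ neurons of class $y_i$, and put $S_i^t=\sum_{l<t}N_i^l$. We often use $h_i\le(1/t+\lambda_i)u_i(t)$. All $o(1)$ terms are uniform in $t$.

### A. Preliminary lemmas

**Lemma 1 (Good event).** *The law of $(s_i)_i,(J_{ij})_{i<j}$ is within $o(1)$, in total variation, of that of independent uniform signs and standard Gaussians. With probability $1-o(1)$:*

- *(i) $|\langle x_i,x_j\rangle-d\mathbf 1\{i=j\}|\le C\sqrt d\log n$, $|J_{ij}|\le\log n$ and $|\langle q_i,\mu\rangle|\le\sqrt{R_c}\log n$, for all $i,j$ and $\mu\in\{\mu_+,\mu_-,\mu_{\rm s}\}$;*
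- *(ii) the matrix $E_{ij}=\sqrt{kp_ip_j}\,J_{ij}$ has operator norm at most $C$;*
- *(iii) $\max_i|N_i^0-1/2|=o(1)$, and every cell has mass $1/2+o(1)$.*

*Moreover, the neurons can be assigned independent uniform vectors $e\in\{0,1\}^n$, independent of the data, so that with probability $1-o(1)$ all but $o(m)$ neurons have $\chi^0=e$.*

*Proof.* We use the following theorem [18]. If $n^3/D\to0$, the pairwise inner products of $n$ independent standard Gaussian vectors in $\mathbb R^D$, divided by $\sqrt D$, are within $o(1)$ in total variation of independent standard Gaussians.

Apply it to the noise in the $d-3$ directions orthogonal to the means. The other three directions add to $J$ an independent shift with expected squared Frobenius norm $O(n^2(R_c+1)/d)=o(1)$. This shift, and the rescaling by $\sqrt{1-3/d}$, change the Gaussian law by $o(1)$.

Gaussian and chi-square tails now give (i). For (ii), the block of $J$ between groups of sizes $n_b,n_{b'}$ has norm $O(\sqrt{n_b}+\sqrt{n_{b'}})$. Hoeffding's inequality gives (iii).

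Given data satisfying (i), $\chi^0$ is the sign pattern of a centered Gaussian vector. Its correlation matrix is within $O(n\log n/\sqrt d)=o(1)$ of the identity in Frobenius norm. Hence $\chi^0$ is within $o(1)$ of uniform. Couple each neuron independently and apply Markov's inequality. ∎

The next lemma follows from the classical bound on triangular truncation [19]. We include the Rademacher–Menshov argument.

**Lemma 2 (Maximal inequality).** *Let $E\in\mathbb R^{n\times n}$, and suppose $|z_j(1)|+\sum_{t\ge1}|z_j(t+1)-z_j(t)|\le V_j$. Then*
$$\sum_i\sup_t\Big(\sum_jE_{ij}z_j(t)\Big)^2\le\lceil\log_22n\rceil^2\,\|E\|^2\sum_jV_j^2.$$

*Proof.* It suffices to bound the sum at arbitrary times $t_i$. Choosing an increment of $z_j$ with probability equal to its size divided by $V_j$ gives
$$z_j(t)=V_j\,\mathbb E\big[\epsilon_j\mathbf 1\{t_j'\le t\}\big],$$
for a random time $t_j'$ and a random $\epsilon_j\in\{0,\pm1\}$. By convexity, it is enough to bound the norm of the matrix $(E_{ij}\mathbf 1\{t_j'\le t_i\})$.

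Sort the $2n$ times, placing columns first in ties, and halve the list recursively. Each retained pair is separated at exactly one level. The pairs separated at a given level form rectangles with disjoint rows and disjoint columns. Each level therefore contributes norm at most $\|E\|$. ∎

### B. Key lemmas

Lemmas 3 and 4 are deterministic on the event (i)–(iii).

**Lemma 3 (Gradient control).** *For all $i$ and all $t\ge1$:*

- *(a) $\gamma_i^t$ is decreasing and within a factor $3$ of $u_i'(t)$. Hence $c_i^t\le4u_i(t)$. For bounded $t$, $\gamma_i^t=h_i(1+O(\lambda_i))$. If $y_i=1$, then $\chi_i^t$ is nondecreasing from time $0$.*
- *(b) Both $y_if^t(x_i)$ and $\bar c_i^t$ equal $u_i(S_i^t)+O(\delta u_i(t))$, and $t/3\le S_i^t\le t$.*
- *(c) If $y_i=1$, then $c_i^t=\sum_{l<t}\chi_i^l\,u_i'(S_i^l)+O(\delta u_i(t))$.*
- *(d) If $y_i=-1$ and the gate first opens at time $l<t$, then $c_i^t=\gamma_i^l+O(\delta u_i(t))$. In any case, $y_i=-1$ implies $c_i^t\le C(\delta+1/t)u_i(t)$.*

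*Proof.* (a) Since $M_+'/M_-'\in[1/2,2\tau^2]$, we have $\sum_ju_j'(t)\le C(n^2/k)\,u_i'(t)$. Suppose the factor-$3$ bound holds at time $t$ for all examples. By (i) and $d\ge n^4$,
$$\langle w^{t+1}-w^t,x_i\rangle=\big(y_i\chi_i^t+O(\delta)\big)\gamma_i^t. \tag{4}$$
Open own-class gates therefore stay open, and $N_i^t\ge1/2-o(1)$.

Apply (4) to the neurons of both classes. The margin $y_if(x_i)$ increases by between $(1/2-o(1))\gamma_i^t$ and $(2+o(1))\gamma_i^t$. As $\Delta_i\gamma_i^t\le3\lambda_i=o(1)$, the quantity $h_i/\gamma_i^t$ increases by between $\lambda_i/3$ and $3\lambda_i$. Initially it equals $1+O(\lambda_i)$, by the bound on $r_0$. Since $h_i/u_i'(t)=1+\lambda_it$, the induction closes.

(b) Summing (4) gives
$$\langle w^t,x_i\rangle=y_ic_i^t+O(\delta u_i(t)), \tag{5}$$
and hence $y_if^t(x_i)=\bar c_i^t+O(\delta u_i(t))$. Put $z_l=\Delta_i\bar c_i^l$. Then $z_{l+1}-z_l=\Delta_iN_i^l\gamma_i^l=O(\lambda_i)$. So for $l<t$,
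$$e^{z_{l+1}}-e^{z_l}=\lambda_iN_i^l\exp\big(O(\lambda_i)+O(\delta\Delta_iu_i(t))\big).$$
Sum over $l<t$ and take logarithms. This gives
$$z_t=(1+O(\lambda_i))\log(1+\lambda_iS_i^t)+O(\delta\Delta_iu_i(t)),$$
which is (b), since $\lambda_i\le\delta$.

(c) We have
$$c_i^t=\sum_{l<t}\frac{\chi_i^l}{N_i^l}\,(\bar c_i^{l+1}-\bar c_i^l). \tag{6}$$
Both $\chi_i^l$ and $N_i^l$ are monotone, so their ratio is bounded and has bounded variation. By summation by parts and (b), replacing $\bar c_i^l$ with $u_i(S_i^l)$ costs $O(\delta u_i(t))$. Finally, $u_i(S_i^{l+1})-u_i(S_i^l)=N_i^lu_i'(S_i^l)(1+O(\lambda_i))$.

(d) Suppose the gate is open again at time $l'$, where $l<l'<t$. Then (5) forces $c_i^{l'}=O(\delta u_i(t))$. Since $\gamma_i^{l'}\le\gamma_i^l\le c_i^{l'}$, both $\gamma_i^l$ and $c_i^{l'+1}$ are $O(\delta u_i(t))$. ∎

By (b), every training margin is at least $u_i(t)/4$. This proves the first assertion of Theorem 1.

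**Lemma 4 (Noise over all time).** *Every neuron has an exceptional set $W$ of mass $O(\log^4n/G)=o(1)$ such that, for all $t\ge1$ and all $i\notin W$ with $c_i^t=0$,*
$$d\langle w^t,x_i\rangle=\langle v^t,\nu_i\rangle+o(R_cM(t)). \tag{7}$$
*For every cell mean $\nu=s\mu_y+a\mu_{\rm s}$,*
$$d\langle w^t,\nu\rangle=\langle v^t,\nu\rangle+o(R_cM(t))=O(R_cM(t)). \tag{8}$$
*If $|f^t(\nu)|\ge c_1R_cM(t)/d$ for a constant $c_1>0$, then $f^t(\nu+q)$ has the sign of $f^t(\nu)$ except with probability $\exp(-cc_1^2G^2)$ over a fresh $q$.*

*Proof.* We first show that $c_j^t/u_j(t)$ is within $O(\delta)$ of a bounded sequence of variation $O(\log n)$.

While $\log(1+\lambda_jt)\le n$, use the ratio itself. It is at most $4$ and its numerator is nondecreasing. Its total decrease is therefore at most $4\log(u_j(t)/u_j(1))=O(\log n)$.

Afterwards, $1/\Delta_j\le u_j(t)/n$. If $y_j=-1$, the ratio is $O(\delta)$ by Lemma 3(d). If $y_j=1$, Lemma 3(b) gives $\bar c_j^l=u_j(l)+O(\delta u_j(t))$ for all $l\le t$. By (6) and summation by parts, the ratio is within $O(\delta)$ of
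$$\frac1{u_j(t)}\sum_{l<t}\frac{\chi_j^l}{N_j^l}\big(u_j(l+1)-u_j(l)\big).$$
This is a weighted running average of a sequence of bounded variation, so it has bounded variation.

Apply Lemma 2 to the matrix in (ii), with $V_j=C\sqrt{p_j}\log n$, separately for the columns with $b_j=+1$ and $b_j=-1$. By Markov's inequality, for all $i$ outside a set of mass $O(\log^4n/G)$,
$$\sup_t\ \sqrt k\,\Big|\sum_{j:\,b_j=b}y_jp_j\frac{c_j^t}{u_j(t)}J_{ij}\Big|\le\sqrt G+O(\sqrt k\,\delta\log n)\le2\sqrt G .$$
Since $u_j=p_jM_{b_j}$, this gives $\sqrt d\,|\sum_jy_jc_j^tJ_{ij}|\le2R_cM(t)/\sqrt G$. The initialization is negligible, and (7) follows.

Equation (8) follows from (i), from $\sum_jc_j^t\le8M(t)$, and from $R_c\ge n$.

Finally, the Gram matrix has norm at most $2d$, so $\|w^t\|\le CM/\sqrt{kd}=CR_cM/(dG)$. Up to a constant, this bounds both the Lipschitz constant of $f^t$ and $|\mathbb Ef^t(\nu+q)-f^t(\nu)|$. Gaussian concentration and $G\to\infty$ give the last claim. ∎

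**The gate process.** For the early phase with $\rho_0=1$, we define a process from $(s,J,e)$. It assigns each example an opening time $\kappa_i$, with $\kappa_i=0$ if $e_i=1$. Put
$$\xi_j^t=\begin{cases}(t-\kappa_j)_+,&y_j=1,\\-\mathbf 1\{\kappa_j<t\},&y_j=-1,\end{cases}\qquad
\theta_y^t=G\sum_{j:\,y_j=y}p_js_j\xi_j^t,\qquad \theta_{\rm s}^t=G\frac{R_s}{R_c}\sum_jp_ja_j\xi_j^t.$$
If $e_i=0$, then $\kappa_i$ is the first $t\ge1$ at which
$$H_i^t=\sqrt k\sum_jp_j\xi_j^tJ_{ij}+s_i\theta_{y_i}^t+a_i\theta_{\rm s}^t \tag{9}$$
is positive. Let $U^t=\{i:\kappa_i\ge t\}$ and $U=U^T$. The *type* of the process is $\varsigma=\operatorname{sign}\theta_+^1$, with ties assigned to $+$.

By Lemma 1, we may take $J$ to be Gaussian in the next two lemmas. Both remain true, with the same proofs, after deleting a bounded number of specified examples and keeping the other $p_j$ unchanged.

**Lemma 5 (Amplification).** *Fix $t_0>T$. With probability $1-o(1)$:*

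- *(a) $\theta_+^t,\theta_-^t,\theta_{\rm s}^t=o(1)$ for $t<T$;*
- *(b) $U$ has mass at least a constant $c(T)>0$ in every cell;*
- *(c) a positive example has $\kappa_i>t_0$ if $i\in U$ and $s_i=-\varsigma$, and has $\kappa_i\le T$ otherwise;*
- *(d) $|H_i^t|\ge n^{-2}$ whenever $1\le t\le\min(\kappa_i,t_0)$.*

*Proof.* **Step 1: independent particles.** For the batch $D_y^t=\{j:y_j=y,\ \kappa_j=t\}$, define
$$\sigma_{y,t}^2=k\sum_{j\in D_y^t}p_j^2,\qquad \alpha_y^t=\sum_{j\in D_y^t}p_js_j,\qquad \tilde\alpha_y^t=\sum_{j\in D_y^t}p_ja_j.$$
Determining the batches through time $t$ examines no entry $J_{ij}$ with $i,j\in U^t$. So for $i\in U^{t+1}$,
$$\sqrt k\sum_{j\in D_y^t}p_jJ_{ij}=\sigma_{y,t}\,g_{i,y,t},$$
where the $g_{i,y,t}$ are fresh independent standard Gaussians. Complete this array with independent Gaussians. For $i\in U^t$, the first term of (9) is then
$$Z_i^t=\sum_{l<t}\big[(t-l)\sigma_{+,l}\,g_{i,+,l}-\sigma_{-,l}\,g_{i,-,l}\big].$$

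For fixed values of the $\sigma$'s, let $Z$ have this law. Put $\Psi_0=1/2$ and
$$\Psi_t(z_1,\dots,z_t)=\tfrac12\,\mathbb P\{Z^l+z_l\le0\text{ for }1\le l<t,\ \ Z^t+z_t>0\}.$$
The marks $(s_i,e_i,g_i)$ are i.i.d. Intersections of a bounded number of halfspaces in these marks form a class of bounded VC dimension. The uniform law of large numbers thus applies even though the parameters depend on the data. With probability $1-o(1)$, for every $t\le T$, the mass of $\{\kappa_i=t\}$ in cell $(y,a,s)$ is
$$\tfrac12\Psi_t\big((s\theta_y^l+a\theta_{\rm s}^l)_{l\le t}\big)+O(\log k/\sqrt k). \tag{10}$$

Always $\sigma_{y,t}^2\le2$, and $\sigma_{y,t}^2$ is at least the minority mass of $D_y^t$. If the $\sigma_{y,l}$, $l<t$, are bounded below, then $(Z^1,\dots,Z^t)$ is uniformly nondegenerate. In that case $\Psi_t$ has bounded first and second derivatives, and both $\Psi_t(0)$ and $\partial_{z_t}\Psi_t(0)$ are bounded below.

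**Step 2: growth.** Put $\ell_t=G^t/\sqrt k$. Since $1/\beta$ is not an integer, $\ell_{T-1}\le k^{-c}$ and $\ell_T\ge k^c$ for some $c>0$. We show by induction that, for $1\le t\le T$, the $\sigma_{y,l}$ with $l<t$ are bounded below, and
$$|\theta_\pm^t|=\ell_tk^{o(1)},\qquad |\theta_{\rm s}^t|\le\ell_tk^{o(1)},\qquad \operatorname{sign}\theta_+^t=\varsigma. \tag{11}$$
For $t=1$, this follows from (10) and the central limit theorem for $\sqrt k\,\alpha_y^0$.

Suppose it holds through time $t<T$. By (10), the $\sigma_{y,t}$ are bounded below. Expand (10) at zero and sum over $s$ and $a$. With $K_t=2\partial_{z_t}\Psi_t(0)$ and $\epsilon_t=(\ell_{t-1}+\ell_t^2)k^{o(1)}$, we obtain
$$\alpha_y^t=K_t\theta_y^t+O(\epsilon_t),\qquad \tilde\alpha_y^t=K_t\theta_{\rm s}^t+O(\epsilon_t).$$
All earlier $\alpha$'s and $\tilde\alpha$'s are $O(\epsilon_t)$. The two newest batches enter $\xi^{t+1}$ with coefficients $+1$ and $-1$. Therefore
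$$\theta_y^{t+1}=yGK_t\theta_y^t+O(G\epsilon_t),\qquad \theta_{\rm s}^{t+1}=G\frac{R_s}{R_c}(\tilde\alpha_+^t-\tilde\alpha_-^t)+O(G\epsilon_t)=O(G\epsilon_t).$$
The error $G\epsilon_t$ is smaller than $\ell_{t+1}$ by a power of $k$. This proves (11). As $T\ge2$, it also gives $\theta_{\rm s}^T=o(|\theta_\pm^T|)$.

Claim (a) follows. By (10), $U$ has mass $\pi'/2+o(1)$ in every cell, where $\pi'=\frac12\mathbb P\{Z^1,\dots,Z^{T-1}\le0\}$ is bounded below. This is (b).

**Step 3: saturation.** With probability $1-o(1)$, all $Z_i^t$ with $t\le t_0$ are $O(\log n)$. So $i\in U$ opens at time $T$ exactly when $s_i=\operatorname{sign}\theta_{y_i}^T$. Thus $\alpha_y^T=\pi'\operatorname{sign}\theta_y^T+o(1)$ and $\tilde\alpha_y^T=o(1)$. It follows that
$$\theta_+^{T+1}=G(\varsigma\pi'+o(1)),\qquad \theta_-^{T+1}=-G(\pi'\operatorname{sign}\theta_-^T+o(1)),\qquad \theta_{\rm s}^{T+1}=o(G).$$
At time $T+1$ all remaining negative examples open, with $\tilde\alpha_-^{T+1}=o(1)$, and no positive example opens. From then through time $t_0$, we have $\theta_+^t=G(\varsigma(t-T)\pi'+o(1))$ and $\theta_{\rm s}^t=o(G)$. No further gate opens, which proves (c).

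For $t\ge T$, (d) follows from these estimates. For $t<T$, $H_i^t$ is conditionally Gaussian with variance bounded below, and a union bound gives (d). ∎

**Lemma 6 (Several neurons).** *Run $L$ gate processes on the same $(s,J)$, with independent vectors $e$. There is a random variable $Q\in[0,1/2]$, whose law depends only on $T$ and has $\pi:=\mathbb EQ>0$, with the following property. For every fixed $L$, the mass of $U_1\cap\dots\cap U_L$ in each cell converges in probability to $\frac12\mathbb EQ^L$.*

*Proof.* We use a cavity argument. We claim that, for all $t_1,\dots,t_L\le T$, the mass of $\bigcap_rU_r^{t_r}$ in a cell has a deterministic limit. The limit depends only on $t_1,\dots,t_L$ and is unchanged by boundedly many deletions. We induct on $\max_rt_r$. When this maximum is $1$, the claim is the law of large numbers.

Suppose it holds through time $t<T$, and let all $t_r\le t+1$. Fix distinct $i,j$ in one group and run the $L$ processes with these two examples deleted. An example has no influence on a process before it opens. Hence $i,j\in\bigcap_rU_r^{t_r}$ holds *exactly* when, for every $r$, their initial bits vanish and their fields (9), computed from the reduced process, are nonpositive before time $t_r$.

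Given the reduced processes, the noise terms for $i$ and for $j$ are independent centered Gaussian vectors. Each has covariance entries
$$k\sum_{j'}p_{j'}^2\,\xi_{r,j'}^l\,\xi_{r',j'}^{l'},\qquad l,l'\le t.$$
Every $\xi^l$ is an affine function of the indicators of $U^1,\dots,U^l$. By induction, this covariance divided by $1+1/\tau$ converges to a deterministic matrix with positive diagonal. The signal terms tend to zero by Lemma 5(a).

The probability that both examples survive and have a prescribed sign $s$ therefore converges to the square of a constant. Deleting only one example shows that the corresponding single probability converges to that constant. The examples in a group are exchangeable, so the first two moments give the claim.

For $t_1=\dots=t_L=T$, twice the limit is $\lim\mathbb E[\mathbb P(i\in U\mid s,J)^L]$. These limits are the moments of a law on $[0,1]$. They are at most $2^{-L}$, so $Q\le1/2$. Lemma 5(b) gives $\pi>0$. ∎

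Now attach a gate process to each positive neuron, using the vectors $e$ of Lemma 1. Let $P_\varsigma$ be the fraction of these processes of type $\varsigma$. Among those of type $\varsigma$, let $Q_j^\varsigma$ be the fraction with $j\in U$.

**Lemma 7 (Typical neurons).** *Let $\rho_0=1$, and fix $t_0>T$ and $\epsilon>0$. With probability at least $1-2\epsilon-o(1)$, we have $P_\pm\ge\epsilon$, and all but $o(m)$ positive neurons are typical in the following sense.*

- *(a) Their own-class gates through time $t_0$ are as described in Lemma 5(c).*
- *(b) In each cell and for each $\varsigma$, the empirical law of $(Q_j^\varsigma,\mathbf 1\{j\in U\})$ is within $o(1)$, in bounded-Lipschitz distance, of the law of $(Q,I)$. Here $I\mid Q\sim\mathrm{Bernoulli}(Q)$.*

*Proof.* The type is the sign of $\sum p_js_j+\sum p_js_j(2e_j-1)$, with sums over the positive examples. These two sums are independent, identically distributed and asymptotically Gaussian. Only the first is shared by the neurons. So $P_+$ converges in law to the uniform distribution on $[0,1]$.

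For (a), take a neuron with $\chi^0=e$ that satisfies Lemma 5. By Markov's inequality, all but $o(m)$ neurons do. Put $h=n_+h_+=n_-h_-$, and suppose the first opening times agree with $\kappa$ before time $t\le t_0$. By Lemma 3(a) and (5), opened own-class gates stay open and other-class gates open only once. So $y_jc_j^t=hp_j\xi_j^t(1+O(n^{-3}))$. For every unopened $i$, this gives
$$(\sqrt{kd}/h)\,\langle w^t,x_i\rangle=H_i^t+o(n^{-2}).$$
Lemma 5(d) extends the agreement to time $t$.

For (b), fix $L$ and a cell. By Lemma 6, the deviation of the joint survival mass from $\frac12\mathbb EQ^{L+1}$, averaged in absolute value over all $(L+1)$-tuples of neurons, tends to zero in probability. Restricting the last $L$ neurons to type $\varsigma$ multiplies this average by at most $\epsilon^{-L}$.

Thus the cell average of $\mathbf 1\{j\in U_r\}(Q_j^\varsigma)^L$ converges to $\mathbb EQ^{L+1}$, in mean over $r$. Likewise, that of $(Q_j^\varsigma)^L$ converges to $\mathbb EQ^L$. These are the mixed moments of $(Q,I)$. Polynomial approximation and Markov's inequality give (b). ∎

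### C. Proof of Theorem 1

Put $\epsilon=\varepsilon/4$ and work on the events of Lemmas 1 and 7, for both classes. The constants $c$ and $t_0$ are chosen below. Write $\zeta=c+1/t_0+o(1)$. Implied constants in $O(\zeta)$ depend only on $T$.

Consider $t\ge t_0$ with $|\rho(t)-1|\le c$. By monotonicity, the same bound holds at all earlier real times. We prove by induction that no typical neuron opens an own-class gate outside its set $W$ after time $T$. This holds through $t_0$ by Lemma 7(a). Suppose it holds before time $t$.

**The coefficients.** For a positive example $j$, Lemma 7(a) gives
$$\bar N_j:=N_j^T=1-P_{-s_j}Q_j^{-s_j}+o(1).$$
The induction hypothesis gives $\sum_{y_j=1}p_j(N_j^{t-1}-\bar N_j)=o(1)$. Define
$$F_t(N)=\frac{u_-(Nt)}{N\,u_-(t)}.$$
Since $u_-$ is increasing and concave, $1\le F_t(N)\le1/N$. Also, $F_t$ is Lipschitz on $[1/3,1]$, uniformly in $t$.

For $l<t$ we have $|S_j^l-\bar N_jl|\le T+l(N_j^{t-1}-\bar N_j)$. If the gate at $j$ opened by time $T$, Lemma 3(c) and the bound on $\rho$ therefore give
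$$c_j^t=p_jM_-(t)\big[F_t(\bar N_j)+O(\zeta+N_j^{t-1}-\bar N_j)\big].$$
Own-class gates that opened later lie in $W$ and contribute $o(M_-)$ in total. By Lemma 3(d), the other-class coefficients sum to $O(\zeta M_-)$.

**The signal part.** Take a typical neuron of type $\varsigma$. By Lemma 7(b), for either value of $a$,
$$\sum_{j\in(+,a,\varsigma)}c_j^t=\frac{M_-}2\Big[\mathbb E\,F_t(1-P_{-\varsigma}Q)+O(\zeta)\Big],$$
$$\sum_{j\in(+,a,-\varsigma)}c_j^t=\frac{M_-}2\Big[\mathbb E\,(1-Q)F_t(1-P_\varsigma Q)+O(\zeta)\Big].$$
The leading terms do not depend on $a$. The first expectation is at least $1$. The second is at most
$$\mathbb E\frac{1-Q}{1-P_\varsigma Q}\le1-(1-P_\varsigma)\,\mathbb EQ\le1-\epsilon\pi.$$
Consequently,
$$\varsigma A^t\ge(\epsilon\pi-O(\zeta))M_-(t),\qquad |\tilde A^t|+|B^t|=O(\zeta M_-(t)). \tag{12}$$

Choose $c$ and $1/t_0$ small compared with $\epsilon^2\pi$. A closed own-class gate has $c_i^t=0$ and $s_i=-\varsigma$. If $i\notin W$, then (7), (12) and $R_s\le R_c$ show that its preactivation is negative. This closes the induction, so (12) holds at every time considered.

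**The test error.** Let $\nu=s\mu_++a\mu_{\rm s}$ and apply (8) and (12).

- At least a fraction $\epsilon-o(1)$ of the positive neurons are typical of type $s$. Each outputs at least $(\epsilon\pi-O(\zeta))R_cM_-/d$.
- Each typical negative neuron outputs $O(\zeta R_cM_-/d)$.
- The atypical neurons contribute $o(R_cM_-/d)$ to the average.

Hence $f^t(\nu)\ge\epsilon^2\pi R_cM_-/(2d)$. The negative class is symmetric. Since $M\le3M_-$, the last part of Lemma 4 gives (2), after decreasing $c$. ∎

### D. Proof of Theorem 2

Write $R=R_c=R_s$, and let $\nu=s\mu_+-\mu_{\rm s}$ be either mean of the minority group $(+,-)$. By Lemma 4, it suffices to show $f^t(\nu)\le-c_1RM/d$ for a constant $c_1>0$.

**Case (a).** We have $\langle\nu_j,\nu\rangle\le0$ on the group $(+,+)$, and $\langle\nu_j,\nu\rangle=R$ on the group $(-,-)$. For any neuron, the minority coefficients and the other-class coefficients sum to $O(M_-+(\delta+1/t)M)$. Lemma 3(b) gives $\sum_{j\in(-,-)}\bar c_j^t\ge M_+/4$. Using (8), and $\phi(z)\ge z$ for the negative neurons,
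$$d\,f^t(\nu)\le-RM_+/4+O\big(RM_-+RM/t\big)+o(RM).$$
This suffices when $t$ and $\rho(t)$ exceed a large constant.

**Case (b).** By monotonicity, $\rho\ge1+c'$ at all times up to $t$. Call a neuron regular if $\chi^0=e$ and, in every group, each value of $(s_j,e_j)$ has mass $1/4+o(1)$. With probability $1-o(1)$, all but $o(m)$ neurons are regular.

We show by induction that every regular positive neuron satisfies
$$|A^t|+|\tilde A^t|=o(M),\qquad B^t\ge M_+(t)-M_-(t)-o(M). \tag{13}$$
At $t=1$ this follows from $c_j^1=e_jh_j(1+o(1))$.

Suppose (13) holds before time $t\ge2$. By (7), an initially closed gate outside $W$ opens at time $1$ if $a_j=+1$, and remains closed if $a_j=-1$. For $1\le l<t$, it follows that $N_j^l=1-o(1)$ on the group $(+,+)$ and $N_j^l=1/2+o(1)$ on the group $(+,-)$, outside a set of mass $o(1)$. Lemma 3(c),(d) then gives the following coefficients, with total absolute error $o(M)$.

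| Group $(y,a)$ | $(+,+)$ | $(+,-)$ | $(-,-)$ | $(-,+)$ |
|---|---|---|---|---|
| $c_j^t$ | $u_+(t)-(1-e_j)h_+$ | $2e_ju_-(t/2)$ | $e_jh_+$ | $h_-$ |

By regularity, $A^t$ and $\tilde A^t$ are $o(M)$, and
$$B^t=M_+(t)-M_-(t/2)-n_-h_-+o(M).$$
We also have $M_-(t/2)+n_-h_-\le(1+o(1))M_-(t)$. For $2\le t\le n$ this holds because $M_-$ is asymptotically linear on that range. For $t>n$ it holds because $h_-=o(u_-(t))$. This proves (13).

By (8) and (13), regular positive neurons output zero at $\nu$. By symmetry, regular negative neurons output at least a constant times $RM/d$. The remaining neurons contribute $o(RM/d)$. ∎

### E. Proof of Proposition 1

Fix $\mu_{\rm s}$, and draw $(\mu_+,\mu_-)$ as a uniformly random orthogonal pair of the prescribed norms in a fixed hyperplane orthogonal to $\mu_{\rm s}$. Consider a test point from group $(y,a)$, and condition on all hidden signs and on $\mu_{-y}$.

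Then $\mu_y$ is uniform on a sphere in a space of dimension $d-2$. A sufficient statistic of the training set is $z=\sqrt{n/2}\,\mu_y+g$, with $g$ standard Gaussian in that space. Write
$$\mu_y=\alpha\,z/\|z\|+r\,\vartheta.$$
Given $(z,\alpha)$, the unit vector $\vartheta$ is uniform in the complement of $z$. Moreover $r^2\le R_c$, and $\alpha=O_{\mathbb P}\big((\sqrt nR_c+\sqrt{R_c})/\sqrt d\big)=o_{\mathbb P}(1)$.

Adding $r\vartheta$ to a standard Gaussian vector in dimension $d-3$ preserves rotation invariance. It changes the squared norm from $X+g_1^2$ to $X+(g_1+r)^2$, where $X$ is chi-square with $d-4$ degrees of freedom. The density of $X$ is unimodal with maximum $O(d^{-1/2})$. So the total variation distance is $O((r^2+r)/\sqrt d)=o(1)$.

Jointly with the training set, the test point is therefore within $o(1)$ of an independent draw from $\mathcal N(a\mu_{\rm s},I_d)$, for either $y$. The expected errors on $(+,a)$ and $(-,a)$ sum to at least $1-o(1)$, and the claim follows. ∎
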